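# Near-Optimal Reconstruction of Time-Warped Functional Data via Two Extra Functional Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many functional neurons a decoder needs in order to beat the linear rate on time-warped functional data. The data are all the warps of a nondegenerate curve in $\mathbb R^p$. The decoder passes $s$ latent coordinates through one hidden layer of $m$ ReLU neurons whose weights are functions of time. We prove that the optimal worst-case $L^2$ rate jumps at $m=p+1$ when $p\le2$, and at $m=p+2$ when $p\ge3$. Below this width the error is at least of order $s^{-1/2}$, as for a linear decoder. From this width on it is $s^{-1+o(1)}$. For every $m\ge3p$ we obtain the exact order, $1/(s\log m)$, which no fixed depth improves. Each upper bound is attained by a single decoder for a whole ball of curves of bounded variation.

## 1 Introduction

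Phase variation makes functional data (FD) hard to compress. A warp can squeeze a feature into a short interval at any location, and the best $s$-dimensional linear space then has error of order $s^{-1/2}$. In model reduction this is known as the Kolmogorov barrier [2, 3]. Singh, Coyle and Zhang [1] replaced the linear output layer of a functional autoencoder by layers of *functional neurons*, which act pointwise in time and have time-dependent weights. They proved universal approximation when the width is unrestricted. That theorem does not say how many neurons are needed to improve on a linear decoder, or how large the improvement can be.

Several nonlinear models cross the barrier. Adaptive piecewise polynomials attain the rate $1/s$ for functions of bounded variation [4], and rational functions have a parallel theory [5], but these models move knots or perform division. Siegel [6] and Zhang [7] proved sharp rates for ReLU networks that take time as an input, with network size growing with the accuracy. Seidman et al. [8] proposed nonlinear decoders for operator learning. Lanthaler et al. [9] obtained fast rates for finite-parameter families of moving discontinuities, using growing depth. Rim and Welper [10] represented entropy solutions at fixed depth, using growing width. However, these results do not cover a fixed number of ReLU neurons acting on the infinite-dimensional family of all warps.

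The closest earlier ideas concern sparse vectors. Saul [11] represented sparse matrices by rectifying low-rank ones. The count-min sketch [12] combines hash tables by a pointwise minimum, and Müller et al. [14] fed multiresolution hash tables to a small network. Larsen, Pagh and Tětek [13] showed that the median of three sketches of size $s$ estimates an entry of a vector $v$ with mean squared error $O(\|v\|_1^2/s^2)$, whereas one sketch gives order $\|v\|_1^2/s$. Their bound averages over the hash functions for a fixed vector. Our problem requires one decoder for all curves, with an unbounded number of scales sharing the same few neurons.

In this work, we find the exact width at which the barrier is crossed and show that the optimal exponent is reached at that same width. For widths at least $3p$, we also determine the error up to constants, jointly in latent dimension and width. Section 2 states the results. Section 3 describes an adaptive approximation, Section 4 explains how few neurons can decode it, and Section 5 concludes. The remaining proofs are in the appendices.

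## 2 Functional decoder

Time ranges over $[0,1]$, and $\|\cdot\|$ is the $L^2$ norm. Let $H$ be the set of increasing diffeomorphisms of $[0,1]$. A *template* is an absolutely continuous curve $\boldsymbol\psi:[0,1]\to\mathbb R^p$, and the FD are its warps $\boldsymbol\psi\circ h$, $h\in H$. The template is *nondegenerate* if it maps no interval of positive length into an affine hyperplane. An example is $(t,t^2,\dots,t^p)$.

### 2.1 Network architecture

Let $a(z)=\max(z,0)$. A decoder with one hidden layer has the form

$$
\mathcal D(\boldsymbol x)(t)=\boldsymbol b(t)+\sum_{q=1}^m\boldsymbol\omega_q(t)\,a\big(\boldsymbol w_q(t)^T\boldsymbol x+b_q(t)\big),\qquad \boldsymbol x\in\mathbb R^s, \tag{1}
$$

where all weights and biases are continuous functions and $\boldsymbol b(t),\boldsymbol\omega_q(t)\in\mathbb R^p$. This is the network in the universality proof of [1], with an output bias added. Without that bias, our constructions need at most one more neuron. If an ordinary perceptron precedes the functional layers, $s$ is its output dimension.

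A decoder of depth $L$ has $L$ such pointwise hidden layers, each of width at most $m$. Its optimal reconstruction error is

$$
E_L(s,m)=\inf_{\mathcal D}\ \sup_{h\in H}\ \inf_{\boldsymbol x\in\mathbb R^s}\|\boldsymbol\psi\circ h-\mathcal D(\boldsymbol x)\|.
$$

### 2.2 Reconstruction rates

Theorem 1 gives the exponent of the error for every fixed $p$ and $m$. Put

$$
m^*=\begin{cases}p+1,&p\le2,\\ p+2,&p\ge3.\end{cases}
$$

**Theorem 1.** *Let $\boldsymbol\psi$ be nondegenerate, and fix $m$. As $s\to\infty$:*

*(a) if $m<p$, then $E_1(s,m)\asymp1$;*

*(b) if $p\le m<m^*$, then $E_1(s,m)\asymp s^{-1/2}$;*

*(c) if $m\ge m^*$, then $c/s\le E_1(s,m)\le C_\epsilon s^{-1+\epsilon}$ for every $\epsilon>0$.*

Theorem 2 shows that three neurons per component remove the loss in (c), and that further width gains exactly a logarithm.

**Theorem 2.** *Let $\boldsymbol\psi$ be nonconstant, and fix $L\ge1$. There are $c,C>0$, depending only on $\boldsymbol\psi$ and $L$, such that*

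$$
\frac{c}{s\log m}\le E_L(s,m)\le\frac{C}{s\log m}\qquad\text{for all }s\ge1,\ m\ge3p.
$$

*Moreover, $E_L(s,2p)\le C\log^6(2s)/s$.*

Appendix A shows that, for any distribution of the warps, an encoder of the type used in [1] attains these upper bounds in root mean square.

## 3 Adaptive approximation

Let $\mathcal B$ be the set of functions $[0,1)\to[0,1]$ of total variation at most $1$. After an affine change of each component, all warps of the template lie in $\mathcal B^p$. We prove the upper bounds for the whole of $\mathcal B^p$, starting from an adaptive partition in the manner of [4].

Fix $n=2^J$, $J\geq1$, and $y\in\mathcal B$. A *level-$j$ cell* is a half-open dyadic interval of length $2^{-j}/n$. Level-$0$ cells are called *base cells*. The *mass* of a cell is

$$\mu(Q)=n\big(\sup\nolimits_Qy-\inf\nolimits_Qy\big).$$

Disjoint cells have total mass at most $n$. A level-$j$ cell is *heavy* if its mass exceeds $2^j$. There are fewer than $n2^{-j}$ heavy cells at level $j$, and none at level $J$. The parent of a heavy cell is heavy.

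Let $y_0=\inf_Iy$ on each base cell $I$. For $1\le j\le J$, let $r_j=\inf_Qy-\inf_{Q'}y$ on each level-$j$ cell $Q$ with heavy parent $Q'$, and let $r_j=0$ elsewhere. Then $r_j\ge0$ is supported on at most $4n2^{-j}$ level-$j$ cells.

Put $r=\sum_jr_j$. The function $y_0+r$ equals $\inf_Qy$ on every maximal non-heavy cell $Q$. Summing over these cells, with levels $j(Q)$, gives

$$
\|y-y_0-r\|^2\le\sum_Q\frac{2^{-j(Q)}}{n}\frac{\mu(Q)^2}{n^2}\le\frac1{n^2}. \tag{2}
$$

On a base cell $I$ we also have

$$
0\le r\le\mu(I)/n\le1. \tag{3}
$$

We write $A_\lambda$ for the union of the base cells of mass greater than $\lambda$. It consists of at most $n/\lambda$ base cells. For $\boldsymbol y\in\mathcal B^p$, a superscript $d$ indicates the corresponding object for the component $y^d$.

## 4 Decoding with few neurons

### 4.1 One neuron for all levels

The support of $r_j$ depends on the curve, so no small linear space contains all possible $r_j$. Property 1 supplies a space that reproduces a sparse function except on a thin set, where the values are negative. This set can be kept away from a prescribed region $F$.

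**Property 1.** *There is an absolute constant $C_0$ for which the following holds. Consider a set of $N$ cells and a family $\mathcal A$ of its subsets, called atoms, that includes all singletons. Let the positive integers $k,M$ and the number $\Lambda\ge1$ satisfy*

$$\Lambda\ge\log_2(2\,\#\mathcal A/k),\qquad C_0\Lambda k\le M\le N.$$

*There are a space $V$ of functions on the cells, with $\dim V\le C_0\Lambda M$, and at most $C_0\Lambda M$ sets of cells, called buckets, with the following property.*

*Suppose that $F$ is a union of at most $k$ atoms, $\#F\le M$, $S\subset F$ and $\#S\le k$. To each such pair one can assign a union $Z=Z(F,S)$ of at most $C_0\Lambda^3k$ buckets so that:*

*(i) $Z(F,S)$ increases with $F$;*

*(ii) if $A$ is a union of $k'$ atoms, then $\#(Z\cap A)\le C_0\Lambda^4(k\,\#A/M+k+k')$;*

*(iii) for every $g$ supported on $S$, there are $u\in V$ and $P\subset Z\setminus F$ such that $u=g$ off $P$ and $u\le-1$ on $P$.*

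Different levels can now share a neuron. Suppose that $g_j\ge0$ and $g=\sum_jg_j\le1$. Let $(u_j,P_j)$ represent $g_j$ as in (iii), and put $u=\sum_ju_j$ and $P=\bigcup_jP_j$. Then

$$
u=g\ \text{ off }P,\qquad u\le0\ \text{ on }P,\qquad\text{so}\quad a(u)=g\mathbf 1_{P^c}. \tag{4}
$$

For $g=r$, the output $y_0+a(u)$ equals the adaptive approximation off $P$ and falls back to $y_0$ on $P$.

### 4.2 A shared fallback for all components

Carrying $y_0^1,\dots,y_0^p$ separately would cost $p$ more neurons. If only one component needs its fallback at any time, then $\nu=m^*-p$ neurons suffice.

Choose distinct unit vectors $\boldsymbol v_1,\dots,\boldsymbol v_p\in\mathbb R^\nu$. This is possible on the line when $p\le2$, and in the plane for every $p$. Choose $\gamma\ge0$ with $(\gamma+1)\boldsymbol v_d^T\boldsymbol v_{d'}\le\gamma$ for $d\ne d'$.

Suppose that $(u^d,P^d)$ satisfies (4) with $g=r^d$, and that $P^d\subset\Sigma^d$ for pairwise disjoint sets $\Sigma^d$. Define

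$$
\boldsymbol\zeta=\sum_{d=1}^p(\gamma+y_0^d)\mathbf 1_{\Sigma^d}\,\boldsymbol v_d,\qquad f^d=\boldsymbol v_d^T\boldsymbol\zeta-\gamma. \tag{5}
$$

Then $f^d=y_0^d$ on $\Sigma^d$, and $f^d\le0$ elsewhere. Therefore

$$
f^d+a(y_0^d+u^d-f^d)=\max(f^d,\ y_0^d+u^d)=y_0^d+r^d\mathbf 1_{(P^d)^c}. \tag{6}
$$

Each coordinate of $\boldsymbol\zeta$ passes through one neuron, since $\zeta_l=a(\zeta_l+\gamma+1)-\gamma-1$. Thus (6) uses one hidden layer of $p+\nu=m^*$ neurons. Appendix C.2 arranges the disjointness and places $\boldsymbol\zeta$ in a small linear space.

The lower bound has the same geometry. For a generic output, the nonnegative activation vectors producing it form a polyhedron of dimension at most $m-p$, and a neuron can switch off only on a facet. An interval has at most two facets, whereas a polygon can have any number.

## 5 Conclusion

We determined the width at which a functional decoder with one hidden layer overtakes linear decoders under arbitrary phase variation. Two neurons beyond the output dimension always raise the exponent from $1/2$ to $1$. One extra neuron does so precisely for scalar and planar curves. Beyond $3p$ neurons, the error is governed by the product $s\log m$.

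## A Preliminaries

We write $|A|$ for Lebesgue measure and $\#A$ for the number of cells of $A$ at the level under discussion. The *hull* of a set at a given level is the union of the cells that meet it. We use two standard facts.

- For $0<\delta\le1$, the set $\mathcal B$ has a $\delta$-net in $L^2$ of size at most $e^{C/\delta}$. This follows from [21, Theorem 2.7.5] and the Jordan decomposition.
- Any $M\ge s$ affine functions on $\mathbb R^s$ produce at most $(eM/s)^s$ patterns of positive and nonpositive values. This is the Sauer–Shelah bound for a class of VC dimension at most $s$.

**Weights.** Our pre-activations are affine combinations of elements of fixed spaces of step functions. The latent code lists the coordinates of those elements, so $s$ is the sum of the dimensions.

The resulting weights are bounded and measurable, and they can be made continuous. Indeed, $\mathcal B^p$ is totally bounded, so finitely many codes suffice up to an arbitrarily small extra error. Approximate the weights almost everywhere by uniformly bounded polynomials and apply dominated convergence at these codes.

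Since $a\circ a=a$, we also have $E_L\le E_1$.

**Limits of warps.** Every nondecreasing $h:[0,1]\to[0,1]$ is an almost-everywhere limit of elements of $H$. Hence $\boldsymbol\psi\circ h$ is an $L^2$ limit of warps and may be used in lower bounds.

**Encoder.** Suppose that a finite set of codes gives error at most $\epsilon$. Choose a finite-rank orthogonal projection $\Pi$ with $\|\boldsymbol y-\Pi\boldsymbol y\|\le\delta$ on $\mathcal B^p$. Assigning to $\boldsymbol y$ the code whose output is nearest to $\Pi\boldsymbol y$ gives error at most $\epsilon+2\delta$.

This assignment is a bounded Borel function of finitely many inner products. Under any data distribution, it can be approximated in mean square by a functional input layer followed by a perceptron. Since $\mathcal D$ is Lipschitz, the expected squared error can be made at most $(\epsilon+3\delta)^2$.

## B Proof of Property 1

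The proof combines the squared polynomials that make cyclic polytopes neighborly [15] with the peeling order used in Bloomier filters [16].

**Buckets.** Take $\Delta=\lceil\Lambda\rceil+8$ tables. In each table, assign every cell independently and uniformly to one of $M$ buckets.

For a family $\mathcal K$ of buckets, let $\iota(\mathcal K,A)=\sum_{B\in\mathcal K}\#(B\cap A)$. This is a sum of independent Bernoulli variables with mean $\#\mathcal K\,\#A/M$. It exceeds twice its mean by $z$ with probability at most $e^{-z}$.

For $l\ge k$, there are at most $e^{C\Lambda l}$ choices of at most $l$ buckets and at most $l$ atoms. A union bound gives an absolute $C_1$ such that, with probability greater than $1/2$,

$$
\iota(\mathcal K,A)\le2\,\#\mathcal K\,\#A/M+C_1\Lambda l \tag{7}
$$

whenever $l\ge k$, $\#\mathcal K\le l$, and $A$ is a union of at most $l$ atoms.

We also require that every nonempty set of at most $M/16$ cells meet some bucket in exactly one cell. If a set of size $l$ fails this, at least half of its $l\Delta$ assignments repeat an earlier assignment in the same table. That has probability at most $2^{l\Delta}(l/M)^{l\Delta/2}$. The probability that some set of size $l$ fails is therefore at most

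$$
\left[\frac{eN}{l}\Big(\frac{4l}{M}\Big)^{\Delta/2}\right]^l\le\left[\frac{4eN}{M}\,4^{1-\Delta/2}\right]^l\le4^{-l}.
$$

These bounds sum to at most $1/3$. Fix tables satisfying both requirements.

**The set $Z$.** Put $\kappa=\lceil2+C_1\Lambda\rceil$. By (7), $\iota(\mathcal K,F)\le\kappa l$ whenever $l\ge k$ and $\#\mathcal K\le l$.

Call a bucket of the first table *overloaded* if it contains more than $\kappa$ cells of $F$. There are fewer than $k$ overloaded buckets. The set $X$ of cells of $F$ in these buckets thus satisfies $\#X\le\kappa k\le M/16$, provided that $C_0$ is large.

Let $\mathcal K_1$ consist of all buckets meeting $X$, so that $\#\mathcal K_1\le\Delta\kappa k$. The set $Y=S\cup(F\cap\bigcup\mathcal K_1)$ has at most $k+\Delta\kappa^2k$ cells. Let $\mathcal K_2$ consist of the first-table buckets meeting $Y$.

Define $Z$ as the union of the buckets in $\mathcal K_1\cup\mathcal K_2$. There are $O(\Lambda^3k)$ of them. Every step is monotone in $F$, which proves (i), and (7) gives (ii).

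**Interpolation.** Give the cells distinct real labels $\xi$. Let $V$ be spanned by the functions $\xi^i\mathbf 1_B$, where $0\le i\le2\kappa$ for first-table buckets and $0\le i\le2$ for the others. Its dimension is $O(\Lambda M)$.

Let $B'\subset B$ be a single cell, or at most $\kappa$ cells if $B$ is in the first table. Interpolate any prescribed values on $B'$ by a polynomial and subtract a large multiple of $\prod_{Q\in B'}(\xi-\xi_Q)^2$. This gives an element of $V$ that has the prescribed values on $B'$, is at most $-1$ on $B\setminus B'$, and vanishes off $B$. We build $u$ by adding such elements.

By repeatedly using the second requirement, order $X$ so that each cell lies in a bucket containing no earlier cell. Process the cells in this order, using that bucket to make the running sum equal to $g$ at the cell. Earlier cells are unaffected, so the sum ends up equal to $g$ on $X$.

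Any remaining discrepancy on $F$ lies in $Y\setminus X$. For each non-overloaded $B\in\mathcal K_2$, correct the sum on all of $B\cap F$. These buckets are pairwise disjoint and miss $X$, so now $u=g$ on $F$.

Outside $F$ we have $g=0$, and each added term is either $0$ or at most $-1$. Every term is supported in $Z$. This proves (iii). ∎

## C Proof of Theorem 1

The upper bound in (a) is trivial. For (b), replace each component by its infimum on each of $\lfloor s/p\rfloor$ equal intervals. This has error $O(s^{-1/2})$ and uses one neuron per component. The lower bound in (c) is proved in Appendix D.1.

### C.1 Below the threshold

Let $m<m^*$. At a fixed time $t$, call a *wall* any proper affine subspace of $\mathbb R^p$ of the form $\boldsymbol b+\operatorname{span}\{\boldsymbol\omega_q:q\in S\}$. There are at most $2^m$ walls. Let $\mathcal L$ be the affine decoder obtained from (1) by replacing $a$ with the identity.

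**Property 2.** *Fix $t$, and let $O\subset\mathbb R^p$ be connected and disjoint from the walls. If $m<p$, no output lies in $O$. Otherwise there is a unit vector $\boldsymbol\phi$ such that $\boldsymbol\phi^T\mathcal D(\boldsymbol x)(t)=\boldsymbol\phi^T\mathcal L(\boldsymbol x)(t)$ whenever $\mathcal D(\boldsymbol x)(t)\in O$.*

*Proof.* Call a neuron active if its pre-activation is positive. For an output in $O$, the vectors $\boldsymbol\omega_q$ of the active neurons span $\mathbb R^p$. This is impossible if $m<p$. If $m=p$, all neurons are active and any $\boldsymbol\phi$ works.

It remains to consider $m=p+1$ and $p\ge3$. Suppose that neuron $q$ is inactive for some output in $O$. The other $p$ vectors form a basis, and the output lies in the open cone that they generate at $\boldsymbol b$. The boundary of this cone lies in the walls, so the cone contains all of $O$.

Fix $\boldsymbol y^*\in O$. The set

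$$\Big\{\boldsymbol z\ge0:\ \boldsymbol b+\sum\nolimits_lz_l\boldsymbol\omega_l=\boldsymbol y^*\Big\}$$

is a convex subset of a line. It contains a point with $z_q=0$ and all other coordinates positive. The coordinate $z_q$ is nonconstant along the line, because the other vectors form a basis. That point is therefore an endpoint.

Different indices $q$ give different endpoints. Hence at most two neurons can ever be inactive while the output lies in $O$. Choose $\boldsymbol\phi$ orthogonal to their output weights. ∎

**An arc away from the walls.** By nondegeneracy, the preimage under $\boldsymbol\psi$ of any $2^m$ hyperplanes is closed and nowhere dense. Some closed arc of the template is thus at positive distance from all of them. The hyperplanes within distance $1$ of the template form a compact set. Hence there are $\eta\in(0,1)$ and a finite list of arcs such that, for any $2^m$ hyperplanes, some listed arc is at distance greater than $\eta$ from all of them.

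Choose $p+1$ affinely independent points on each listed arc. After decreasing $\eta$, for every arc and every unit vector $\boldsymbol\phi$, two of these points satisfy $|\boldsymbol\phi^T(\boldsymbol\beta-\boldsymbol\alpha)|\ge\eta$. We order them so that $\boldsymbol\alpha$ precedes $\boldsymbol\beta$ on the template.

Now fix a decoder. For each $t$, select an arc at distance greater than $\eta$ from the walls. Apply Property 2 to its open $\eta$-neighborhood $O$, and select a pair for $\boldsymbol\phi(t)$. These choices can be made measurably by taking the first admissible item of each finite list and using Gram–Schmidt. On some set $T$ with $|T|\ge c$, the arc and the pair are the same. The constants $c$ and $\eta$ do not depend on the decoder.

If $m<p$, only the arc is needed. The output stays outside $O$ on $T$, so a constant curve on the arc has error at least $\eta|T|^{1/2}$. This proves (a).

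For $m\ge p$, the steps $\boldsymbol y_\tau=\boldsymbol\alpha+(\boldsymbol\beta-\boldsymbol\alpha)\mathbf 1_{[\tau,1]}$ are limits of warps. For $t\in T$, define

$$
\ell_{\boldsymbol x}(t)=\frac{\boldsymbol\phi(t)^T(\mathcal L(\boldsymbol x)(t)-\boldsymbol\alpha)}{\boldsymbol\phi(t)^T(\boldsymbol\beta-\boldsymbol\alpha)}.
$$

This is affine in $\boldsymbol x$. Property 2 applies wherever the pointwise error is below $\eta$, so on $T$ we have

$$
\min\big(|\ell_{\boldsymbol x}-\mathbf 1_{[\tau,1]}|,1\big)\le|\mathcal D(\boldsymbol x)-\boldsymbol y_\tau|/\eta. \tag{8}
$$

**A rank bound.** The last step is an approximate version of the rigidity of the triangular matrix [17]. Let $\epsilon$ exceed the decoder's worst-case error. Split $T$ into $2s$ sets $T_i=T\cap[\tau_{i-1},\tau_i)$ of equal measure, and choose codes $\boldsymbol x_i$ reconstructing $\boldsymbol y_{\tau_i}$ within $\epsilon$.

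The functions $f_i=\ell_{\boldsymbol x_{i-1}}-\ell_{\boldsymbol x_i}$ span a space of dimension at most $s$. By (8),

$$\int_T\min(|f_i-\mathbf 1_{T_i}|,1)^2\le4\epsilon^2/\eta^2.$$

Averaging over $t_l\in T_l$ gives points for which

$$
\Theta:=\sum_{i,l}\min\big(|f_i(t_l)-\delta_{il}|,1\big)^2\le\frac{16s^2\epsilon^2}{\eta^2|T|}.
$$

In the matrix $(f_i(t_l))$, delete row and column $i$ whenever row $i$ contains an error greater than $1$. At most $\Theta$ indices are deleted. The remaining matrix is within squared Frobenius distance $\Theta$ of the identity, so its kernel has dimension at most $\Theta$. Therefore $s\ge2s-2\Theta$, which gives $\epsilon^2\ge\eta^2|T|/(32s)$. This proves (b).

### C.2 At the threshold

Fix an integer $K\ge5$. Let $\rho$ be a large power of two, and set

$$R=\rho^p,\qquad n=R^K,\qquad \Lambda=4\log_2n,\qquad M=R^4n.$$

Every fixed power of $\Lambda$ is $o(\rho)$.

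A *scale-$i$ cell* is a cell of level $i\log_2R$, and there are $N_i=nR^i$ of them. Let $g_i^d$ be the sum of the $r_j^d$ over $(i-1)\log_2R<j\le i\log_2R$. It is supported in heavy cells of scale $i-1$, hence on at most $nR^{2-i}$ cells of scale $i$. For $i\le4$, we represent $g_i^d$ exactly in the space of all scale-$i$ step functions.

**Spaces.** Process the other pairs $(i,d)$ with $i$ decreasing from $K$ to $5$ and, for each $i$, with $d$ increasing from $1$ to $p$. At stage $(i,d)$, apply Property 1 to the scale-$i$ cells with

$$k=\rho^dR^{2-i}n\le R^{3-i}n.$$

The value of $k$ grows by the factor $\rho$ from each stage to the next. The atoms are the dyadic intervals made of scale-$i$ cells, together with the hulls of all buckets of earlier stages. There are at most $n^3$ atoms, so the hypotheses hold for large $\rho$. None of these choices depends on the curve.

By (ii) with $A=[0,1)$, every set $Z$ has at most $3C_0\Lambda^4n/R\le n$ cells.

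**Disjoint exceptional sets.** Given $\boldsymbol y\in\mathcal B^p$, go through the stages in the same order. Let $S=\operatorname{supp}g_i^d$. Let $F^0$ be the union of $S$, the set $A^d_{R^i}$, and the hulls of the sets $Z$ selected at earlier stages. It has at most $(pK+2)n$ cells, and it is a union of at most

$$2k/\rho+2C_0\Lambda^3k/\rho\le k/2$$

atoms. A union $X$ of at most $k/2$ base cells has at most $R^3n/2$ scale-$i$ cells. Thus $F^0\cup X$ is admissible in Property 1 for every such $X$.

Put $\Gamma=6C_0\Lambda^4$. Let $\Phi(X)$ be the union of the base cells containing more than $\Gamma$ cells of $Z(F^0\cup X,S)$. There are fewer than $k/2$ such base cells, since otherwise a union of $k/2$ of them would violate (ii). By (i), $\Phi$ is monotone. Iteration from the empty set therefore reaches a fixed point $X=\Phi(X)$.

Select $Z(F^0\cup X,S)$ and apply (iii) to obtain $u_i^d$ and $P_i^d$. The set $P_i^d$ misses all earlier exceptional sets and $A^d_{R^i}$. It has at most $\Gamma$ cells in each base cell. By (3),

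$$
\int_{P_i^d}(r^d)^2\le\sum_{I:\ \mu^d(I)\le R^i}\frac{\Gamma}{nR^i}\frac{\mu^d(I)^2}{n^2}\le\frac{\Gamma}{n^2}. \tag{9}
$$

Set $u^d=\sum_iu_i^d$ and $P^d=\bigcup_iP_i^d$. These satisfy (4), and the sets $P^d$ are pairwise disjoint.

**The fallback space.** We use hashing by residues, as in [18]. Within a base cell $I$, the sets $P_i^d$ consist of at most $pK\Gamma$ pairwise disjoint cells.

For each pair of these cells, pass to the coarser of their two scales. The indices of the cells containing them at that scale differ by a nonzero integer of modulus less than $n$. The product of these differences has at most $(pK\Gamma)^2\log_2n$ prime factors. Hence some prime $\pi\le\Lambda^C$ divides none of them.

Enlarge each of these cells $Q$, of scale $i$, to

$$
Q^+=\{t\in I:\ \lfloor N_lt\rfloor\equiv\lfloor N_lt_Q\rfloor\pmod\pi\ \text{ for }1\le l\le i\},
$$

where $t_Q$ is any point of $Q$. By the choice of $\pi$, the sets $Q^+$ are pairwise disjoint. Let $\Sigma^d$ be the union of those arising from $P^d$, over all base cells.

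Let $U$ be spanned by the indicators of the level sets of

$$I\ni t\mapsto(\lfloor N_lt\rfloor\bmod\pi)_{l=1}^K,$$

over all base cells $I$ and all primes $\pi\le\Lambda^C$. This space does not depend on the curve, and $\dim U\le n\Lambda^{C(K+1)}$. It contains every coordinate of the function $\boldsymbol\zeta$ in (5).

Equation (6) now defines a decoder with $m^*$ neurons. For large $\rho$, its latent dimension is at most $R^5n=n^{1+5/K}$. By (2) and (9), its error is $O(\Lambda^2/n)$. The admissible values of $n$ form a geometric sequence, so

$$E_1(s,m^*)\le C_K\log^2(2s)\,s^{-K/(K+5)}.$$

Since $K$ is arbitrary, the upper bound in (c) follows. ∎

## D Proof of Theorem 2

### D.1 Lower bound

We show that $E_L(s,m)\ge c/(s\log(2m))$ for all $m\ge1$, by counting sign patterns as in [19, 20].

Take a nonconstant component $\psi$ of the template. After an affine change, $\psi(t_0)=0$ and $\psi(t_1)=1$ for some $t_0<t_1$. For nondecreasing $g:[0,1]\to[0,1]$, the function $h(t)=\min\{t'\ge t_0:\psi(t')=g(t)\}$ is nondecreasing, and $\psi\circ h=g$. This component of the decoder must therefore approximate every such $g$.

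Divide $[0,1]$ into $M\ge s$ equal intervals. For $\sigma\in\{0,1\}^M$, let $g_\sigma=(i-1+\sigma_i)/M$ on the $i$th interval. Suppose that each $g_\sigma$ is reconstructed within $1/(16M)$.

Choose a uniform point in each interval, and estimate $\sigma_i$ by comparing the output at the $i$th point with $(i-\frac12)/M$. By Markov's inequality, the expected number of wrong bits is at most $M/8$. Thus, for some fixed points, at least half of the vectors $\sigma$ are recovered with at most $M/4$ errors. A Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ elements, so the decoder produces at least $e^{M/8}/2$ patterns at these points.

Once the activation patterns of the earlier layers are fixed at all $M$ points, the next layer's pre-activations are affine in $\boldsymbol x$. Applying the bound of Appendix A to each hidden layer and to the output gives

$$e^{M/8}/2\le(eMm/s)^{(L+1)s}.$$

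This fails for $M=\lceil C_Ls\log(2m)\rceil$ with $C_L$ large, which proves the lower bound.

### D.2 Two and three neurons per component

We work with one component $y\in\mathcal B$. One neuron represents the details, and another repairs the costly part of what the first loses.

**Property 3.** *For each integer $b\ge0$ there is a space of step functions, independent of $y$ and of dimension at most $Cn/(b+1)$, containing functions $u,u'$ such that $g=\sum_{j>b}r_j$ satisfies*

$$\|g-a(u)\|\le CJ^6/n,\qquad\|g-a(u)-a(u')\|\le C/n.$$

*Proof.* Let $j_*$ be a large absolute constant. For $b<j\le j_*$, represent $r_j$ exactly in the space of all level-$j$ step functions, with $P_j=\varnothing$.

For $j>\max(b,j_*)$, apply Property 1 at level $j$, with dyadic intervals as atoms and

$$
k=5n2^{-j},\quad M=\lceil2n/j^3\rceil,\quad\Lambda=2j,\quad S=\operatorname{supp}r_j,\quad F=S\cup A_{j^32^j}.
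$$

The hypotheses hold if $j_*$ is large. Since $n\ge2^j$, each level has dimension $O(n/j^2)$. By (4), we obtain $a(u)=g\mathbf 1_{P^c}$, where $P=\bigcup_jP_j$.

For $0<\lambda\le j^32^j$, part (ii) gives

$$
|P_j\cap A_\lambda|\le Cj^4\Big(\frac{j^32^{-j}}\lambda+4^{-j}+\frac{2^{-j}}\lambda\Big)\le\frac{Cj^72^{-j}}\lambda. \tag{10}
$$

For larger $\lambda$ the intersection is empty. By (3), for every $\theta>0$,

$$
\int_{P_j\setminus A_\theta}g^2\le\frac1{n^2}\int_0^\theta2\lambda\,|P_j\cap A_\lambda|\,d\lambda\le\frac{Cj^72^{-j}\theta}{n^2}. \tag{11}
$$

Taking $\theta=j^32^j$ and summing over $j\le J$ gives $\int_Pg^2\le CJ^{11}/n^2$. This proves the first inequality.

For the second, put $G_j=P_j\cap A_{2^j/j^9}$ and $G=\bigcup_jG_j$. By (11), $\int_{P\setminus G}g^2\le C/n^2$. By (10) and (3),

$$
|G_j|\le Cj^{16}4^{-j},\qquad g\le j^32^j/n\ \text{ on }G_j. \tag{12}
$$

In particular, $G_j$ consists of at most $Cj^{16}2^{-j}n$ level-$j$ cells. The constant here does not depend on $j_*$.

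Write $G_{<j}=\bigcup_{i<j}G_i$. Then $g\mathbf 1_G=\sum_{j>b}r_j'$, where

$$
r_j'=r_j\mathbf 1_{G_{<j}}+\Big(\sum_{b<i\le j}r_i\Big)\mathbf 1_{G_j\setminus G_{<j}}.
$$

This is a nonnegative level-$j$ step function supported in $S=\operatorname{supp}r_j\cup G_j$. It vanishes for $j\le j_*$.

For larger $j$, let $F$ be the union of $S$ and the level-$j$ hull of $\bigcup_{i\ge3j/4}G_i$. By (12), we can take $k=\lceil Cj^{16}2^{-3j/4}n\rceil$ so that $\#S\le k$ and $F$ is a union of at most $k$ atoms. Also $\#F\le Cj^{16}2^{-j/2}n$. For large $j_*$, Property 1 therefore applies with the same $M$ and $\Lambda$ as before.

By (4), we obtain $a(u')=g\mathbf 1_{G\setminus P'}$, where $P'=\bigcup_jP_j'$. The set $P_j'$ misses $G_i$ for $i\ge3j/4$. For $i<3j/4$, part (ii) and (12) give

$$
|P_j'\cap G_i|\le Cj^{39}\big(2^{-3j/4}4^{-i}+2^{-i-j}\big)\le Cj^{39}4^{-i}2^{-j/4}.
$$

Hence $\int_{P_j'\cap G_i}g^2\le Cj^{45}2^{-j/4}/n^2$, and the sum over $i<3j/4$ and over $j$ is $O(n^{-2})$.

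The function $g-a(u)-a(u')$ equals $g$ on $(P\setminus G)\cup(G\cap P')$ and vanishes elsewhere. This proves the second inequality. The total dimension is at most $C\sum_{j>b}n/j^2\le Cn/(b+1)$. ∎

Take $b=0$ and use (2). With latent dimension $O(n)$, the output $a(y_0)+a(u)$ has error $O(J^6/n)$, and $a(y_0)+a(u)+a(u')$ has error $O(1/n)$. Treating the components separately gives

$$
E_1(s,2p)\le C\log^6(2s)/s,\qquad E_1(s,3p)\le C/s. \tag{13}
$$

### D.3 The logarithmic gain from width

Let $b$ and $n_0\geq2$ be powers of two, and put $n=bn_0$ and $W=b2^b$. Property 3 handles the levels $j>b$ with two neurons, latent dimension $O(n_0)$ and error $O(1/n)$.

It remains to approximate $z=y_0+\sum_{j\le b}r_j$ within $O(1/n)$. This function equals the infimum of $y$ on each interval of a partition, so $z\in\mathcal B$. It is constant on dyadic intervals of length $1/(Wn_0)$.

**Pieces.** For an interval $Q$, let $v(Q)$ be $n_0$ times the variation of $z$ on $Q$. Divide $[0,1)$ into $n_0$ equal intervals $I$. Split each $I$ into $2^i$ equal *pieces*, where $i\ge0$ is minimal with $2^i\ge\min(v(I),W)$. There are at most $\sum_I(1+2v(I))\le3n_0$ pieces. If $v(I)>W$, then $z$ is constant on each piece of $I$.

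**Codebook.** Take a $1/b$-net of $\mathcal B$ containing $0$, and multiply it by each of $1,2,4,\dots,W$. The union $\mathcal G$ of these sets has at most $e^{Cb}$ elements.

On a piece $Q$, rescale the domain of $n_0(z-\inf_Qz)$ to $[0,1)$. Since $v(Q)\le W$, some element of $\mathcal G$ approximates this function within $\max(1,2v(Q))/b$. For every $I$,

$$\sum_{Q\subset I}|Q|\,v(Q)^2\le v(I)/n_0,$$

because either $2^i\ge v(I)$ or the left side is zero. Describing each piece by its infimum and a codeword thus gives total squared error at most $5/(bn_0)^2$.

**Storage.** Give distinct real labels to all dyadic intervals of length $2^{-i}/n_0$, for $0\le i\le\log_2W$. Let $\xi_i(t)$ be the label of the interval of that length containing $t$. Number the codewords from $1$ to $\#\mathcal G$.

As in Appendix B, there are polynomials $\chi_1,\chi_2$ of degree at most $6n_0$ that give the infimum and the codeword number at the label of each piece, and are negative at all other labels. Their coefficients form the latent code.

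Let $\Psi_i(\sigma,t)$ be piecewise linear in $\sigma$ and zero for $\sigma\le0$. At $\sigma=l$, let it equal the $l$th codeword, rescaled to the interval labeled $\xi_i(t)$, evaluated at $t$ and divided by $n_0$. It can be written as a combination of the functions $a(\sigma-l)$, $0\le l<\#\mathcal G$, with coefficients depending on $t$. The approximation is

$$
\sum_{i=0}^{\log_2W}\Big[a\big(\chi_1(\xi_i(t))\big)+\Psi_i\big(\chi_2(\xi_i(t)),t\big)\Big].
$$

This is one hidden layer with at most $e^{Cb}$ neurons.

Combining both parts over all $p$ components gives width at most $pe^{Cb}$, latent dimension $O(n_0)$ and error $O(1/(bn_0))$. When $s$ and $m$ exceed constants depending on $p$, choose $n_0\asymp s$ and $b\asymp\log m$.

For bounded $m\ge3p$, use (13). For bounded $s$ and large $m$, use one latent coordinate and the same lookup construction on a $C/\log m$-net of $\mathcal B^p$ with at most $m$ elements. This proves the upper bound in every case. ∎

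## E Limitations

The exact order for $m^*\le m<3p$ remains open within the factor $s^{o(1)}$, which is polylogarithmic for $m\ge2p$. The lower bounds in Theorem 1(a) and (b) are proved for one hidden ReLU layer.

Our results concern what a decoder can represent. The constructed weights oscillate rapidly, and the codes can be large and can depend discontinuously on the curve. We give no guarantee for gradient training, or for decoders subject to a fixed roughness budget.
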